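# Todd's Phase I – Phase II Algorithm Can Need Ω(n) Iterations for One Bit, with Exact Line Search or Bounded Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs linear programs with $n$ variables and small integer data on which Todd's combined phase I – phase II potential reduction algorithm needs $\Omega(n)$ iterations to halve the infeasibility, even from a perfectly centered start. This holds for potential parameters $n+\sqrt n\le q=O(n)$, provided each step either stops at or before the line minimizer of the phase-I potential or increases no variable by more than a fixed factor. With arbitrary directions and step sizes, $\Omega(n^{2/3})$ iterations are needed by every method that takes its lower bounds from Fraley's relaxation at its iterates and never increases the ratio of objective gap to infeasibility. If such a method uses Anstreicher's bounds instead, it can need $\Omega(n\ln(1/\epsilon))$ iterations to reduce the infeasibility by a factor $\epsilon$, on a problem where Todd's algorithm needs one.

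## 1. Introduction

A combined phase I – phase II method starts from a positive infeasible point and works toward feasibility and optimality at once. Anstreicher [3] and Todd [8] gave such methods based on affine potential reduction. Their analyses allow order $n$ iterations per bit of accuracy, against order $\sqrt n$ for Ye's feasible primal-dual algorithm [10]. Todd left open whether a combined method, given only a primal point and a lower bound, can attain the better rate. The homogeneous algorithm of Ye, Todd and Mizuno [11] later reached $O(\sqrt nL)$ iterations from an infeasible start, where $L$ is the input length. It works on a primal-dual embedding, and does not tell us whether the methods of [3, 8] are slow or only loosely analyzed.

We show that they can be slow. Our main result, Theorem 5.1, is that Todd's algorithm can need $\Omega(n)$ iterations to halve the infeasibility. It covers his fixed step, exact line search, and all shorter steps. The cause is a constraint that both methods impose when the objective value is below the current lower bound: the ratio of objective gap to infeasibility may not increase. Progress then depends on the lower bounds, which Todd obtains from a relaxation motivated by Fraley [6]. On our example these bounds see only the next few edges of a long polygon. This alone forces $\Omega(n^{2/3})$ iterations for arbitrary directions and step sizes (Theorem 6.1). Hence the answer to Todd's question is negative for every method that retains both the constraint and the bounds.

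The closest earlier result we know is Powell's [7]. He showed that Karmarkar's original algorithm can take about $n/20$ iterations on a discretized disk, and we borrow the idea of a polygon with many edges from him. In our example the path itself has length $\Omega(n)$ in the scaled norm, however small the steps. Anstreicher [2] showed that exact line search in Karmarkar's algorithm may gain only a constant in potential at every iteration. Bertsimas and Luo [4] proved $\Omega(\sqrt nL)$ bounds for several potential reduction methods, and Todd and Ye [9] an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. The examples of Deza, Nematollahi and Terlaky [5] and Allamigeon et al. [1] concern methods that stay near the central path. Like [5], we use redundant constraints.

Section 2 recalls the algorithm and defines the example. Section 3 estimates the lower bounds and section 4 the search direction. Section 5 proves the main theorem. Section 6 treats arbitrary directions and step sizes, with Fraley's bounds and with Anstreicher's.

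Our results concern the rate at which infeasibility falls, as in [8, Theorem 5.1]. They are not bounds in terms of $L$, which exceeds $n$ in our examples. We have not tried to optimize constants.

## 2. The algorithm and the example

Consider a problem
$$
\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge0\}
$$
with optimal solution $x^*\in\mathbb R^n$. The iterates lie in $F'_+=\{x>0:Ax=b\}$, and $\xi^Tx>0$ is their infeasibility. For $q\ge n+\sqrt n$ and a lower bound $z$, define the phase-I potential and the gap ratio by
$$
\phi_1(x)=q\ln\xi^Tx-\sum_j\ln x_j,\qquad R(x,z)=\frac{c^Tx-z}{\xi^Tx}.
$$

A *dual slack* is a vector $s=c-\lambda\xi-A^T\pi\ge0$. It certifies the lower bound $b^T\pi=c^Tx^*-s^Tx^*$. Let $X=\operatorname{diag}(x)$, let $e$ be the vector of ones, and let the subscript $p$ denote projection onto the null space of $AX$. Problem (FD) of [8, section 3] finds the best bound $z_F(x)$ certified by a dual slack of the form
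$$
Xs=(Xc)_p-\lambda(X\xi)_p+\kappa(e-e_p).
$$
We call $z_F(x)$ *Fraley's bound*. A dual slack has this form exactly when
$$
AX^2s=\kappa b. \tag{1}
$$
Indeed, multiplication by $AX$ gives (1). Conversely, (1) says that $Xs-\kappa e$ equals its own projection.

Iteration $k$ of Todd's algorithm first sets
$$
z_{k+1}=\max\{z_k,z_F(x^k)\}. \tag{2}
$$
Suppose that $R=R(x^k,z_{k+1})\le0$. By [8, section 4], the search direction at $x=x^k$ then solves
$$
\min\{\|X^{-1}d\|:\ Ad=0,\ \nabla\phi_1(x)^Td\le-1,\ (c-R\xi)^Td\le0\}. \tag{3}
$$
Anstreicher uses this direction for either sign of $R$. The next iterate is $x^{k+1}=x^k+\alpha d>0$ with $\alpha>0$. The last constraint of (3) is equivalent to
$$
R(x^{k+1},z_{k+1})\le R(x^k,z_{k+1}). \tag{4}
$$

Given $K\ge1$, we call a step *admissible* if at least one of the following holds:

- (S1) $\phi_1$ is nonincreasing along the segment from $x^k$ to $x^{k+1}$;
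- (S2) $x^{k+1}\le Kx^k$.

Since $\prod_jx_j^{1/q}$ is concave, $\phi_1$ is quasiconvex. Thus (S1) covers exact line search and every shorter step. The fixed step of [8, Lemma 5.1] satisfies (S2) with $K=3/2$. Note that (S2) allows steps arbitrarily close to the boundary.

Our example has an integer parameter $N$. Put $r=n-5N-2$. The variables are $y$, $u_0,\dots,u_{4N}$, $w_1,\dots,w_N$ and $t_1,\dots,t_r$, all nonnegative:
$$
\text{P}(n,N)\qquad
\begin{aligned}
\min\quad&u_{2N}+w_1+\dots+w_N\\
&u_{i+1}-u_i+2y=2i+1&&(0\le i<4N),\\
&t_i=1&&(1\le i\le r),\\
&\xi^Tx:=y=0.
\end{aligned}
$$
Thus $y$ is an artificial variable with zero cost. With $h:=u_0-y^2$ and $D:=h+\sum_iw_i$, the equations $Ax=b$ give
$$
u_i=h+(i-y)^2,\qquad c^Tx=(2N-y)^2+D.
$$
If $x\in F'_+$ and $y\le4N$, then $h>-1/4$. The unique optimal solution has $u_i=i^2$ and $w=0$, and its value is $4N^2$. In particular, the boundedness hypothesis of [8, Theorem 5.1] holds.

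The constraints $u_i\ge0$ describe a polygon circumscribed about a parabola, and $h$ is the height above the parabola. The fixed variables $t_i$ will limit the reach of the lower bounds. The variables $w_i$ will absorb almost all the room that a better bound creates, so that $h$ stays small.

For $0<\mu\le1/4$, a *$\mu$-start* consists of a bound $z_0\in[-\infty,3N^2]$ and the point $x^0\in F'_+$ with
$$
y=N,\qquad h=\mu,\qquad w_1=\dots=w_N=\sigma_0\in[\mu/2,\mu].
$$
The algorithm is invariant under scaling, so we need not transform $x^0$ to $e$. Let
$$
G(x):=\sum_i1/u_i .
$$
Then $1/\mu\le G(x^0)\le1/\mu+\pi^2/3\le2/\mu$, so we may take $\sigma_0=1/G(x^0)$. A vector $s\ge0$ is a dual slack exactly when its $u$-components sum to one and its $w$-components equal one. For this $\sigma_0$, therefore, some dual slack satisfies $X^0s=\sigma_0e$, and the start is perfectly centered.

Finally, for $z\le4N^2$ put
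$$
a(x,z):=\frac{y^2+D+4N^2-z}{2y},\qquad\text{so that}\qquad R(x,z)=2a(x,z)-4N. \tag{5}
$$
This quantity is positive, since $y^2+D=u_0+\sum_iw_i$. Neither a step satisfying (4) nor an increase of $z$ can increase it. We write $a_F(x)=a(x,z_F(x))$ and $a_k=a(x^k,z_{k+1})$. Then (2) becomes
$$
a_k=\min\{a(x^k,z_k),\,a_F(x^k)\}. \tag{6}
$$

## 3. Lower bounds

In this section we assume $N\ge10^{12}$ and $r\ge10^6N$. Let $s$ be a dual slack satisfying (1). Denote its $u$-components by $s_i$, and put $\hat u_i=u_i^2s_i$ and $\hat y=y^2s_y$. Its $t$-components all equal $\kappa$, so $\kappa\ge0$. The bound $z$ that it certifies satisfies
$$
4N^2-z=\sum_ii^2s_i+\kappa r,\qquad \sum_is_i=1,\qquad \hat u_i=\hat u_0-2\hat yi+\kappa i^2\ge0. \tag{7}
$$

One such slack always exists. Take $\kappa=\hat y=0$ and $s_i=p_i$, where
$$
p_i:=\frac{u_i^{-2}}{\sum_lu_l^{-2}},\qquad \iota:=\sum_iip_i .
$$
Substitution in (5) gives
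$$
a_F(x)\le\iota+\frac{D+\sum_ip_i(i-y)^2}{2y}. \tag{8}
$$
The next lemma says that, near the polygon, Fraley's bound cannot move $a$ far below $y$.

**Lemma 3.1.** Let $x\in F'_+$ satisfy $N/2\le y\le2N$ and
$$
\max\{h,1\}\le10^{-12}\min\{N,(r/N)^2\}.
$$
Then $a_F(x)\ge y-2$.

**Proof.** Take any $s$ as in (7). Put $\rho=\sqrt{\max\{h,1\}}$, $j=\lfloor y\rfloor$, $\ell=\hat y-\kappa j$ and $m=\sum_i(j-i)s_i$. Then
$$
\hat u_{j+k}=\hat u_j-2\ell k+\kappa k^2. \tag{9}
$$
For $1\le k\le j$ we have $j+k\le4N$, $u_{j-k}\ge u_{j+k}$, and $u_{j-k}\ge h+k^2\ge\frac38(\rho^2+k^2)$. Pair the indices $j-k$ and $j+k$ in $m$, and drop the remaining terms, which are nonpositive. This gives
$$
m\le\sum_{k=1}^j\frac{k(\hat u_{j-k}-\hat u_{j+k})}{u_{j-k}^2}
=4\ell\sum_{k=1}^j\frac{k^2}{u_{j-k}^2}\le\frac{48\max\{\ell,0\}}\rho, \tag{10}
$$
where we used $\sum_{k\ge1}(\rho^2+k^2)^{-1}\le\pi/(2\rho)$. Since $i^2\ge j^2-2j(j-i)$, we also have
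$$
4N^2-z\ge j^2-2jm+\kappa r.
$$

We claim that the right-hand side is at least $j^2-2j$. Suppose not. Then $m>1$, so $\ell>0$, and $\kappa r<2jm\le192N\ell/\rho$. Let $k_0=\lceil2400\rho^2\rceil$. The hypotheses give $j+k_0\le4N$ and
$$
\kappa k_0\le192\cdot2401\,(N\rho/r)\,\ell<\ell .
$$
Now $\hat u_{j+k_0}\ge0$ and (9) imply $\hat u_j\ge\ell k_0$. By (9) again, $\hat u_{j-k}\ge2400\rho^2\ell$ for $0\le k\le j$. There are at least $\rho/2$ integers $k\in[1,\rho]$, and for each of them $k\le j$ and $u_{j-k}\le5\rho^2$. Hence
$$
1=\sum_is_i\ge\frac\rho2\cdot\frac{2400\rho^2\ell}{25\rho^4}=\frac{48\ell}\rho\ge m>1,
$$
a contradiction.

Thus $4N^2-z\ge(j-1)^2-1\ge y^2-4y+3$. Since $D>-1/4$, the lemma follows from (5). ∎

**Lemma 3.2.** Let $x^k\in F'_+$ and $z_k$ satisfy (2) and (4), beginning at a $\mu$-start. Then $N-2\le a_0\le N+1$, and every iterate has $R(x^k,z_{k+1})<0$ and $y<4N$. Todd's algorithm generates such a sequence for any choice of step sizes.

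**Proof.** We have $a(x^0,z_0)\ge N$, so (6) and Lemma 3.1 give $a_0\ge N-2$. At $x^0$ we have $p_i\le\mu^2(i-N)^{-4}$ for $i\ne N$. Hence $\sum_ip_i(i-N)^2\le1/4$ and $|\iota-N|\le1/2$. Since $D\le(N+1)/4$, (8) gives $a_0\le N+1$.

As $a$ never increases, $R\le2-2N<0$ throughout. Since $c^Tx\ge0$ and $z\le4N^2$, it follows that $(2N-2)y\le4N^2$, so $y<4N$. The last assertion follows by induction: while $R<0$, Todd's algorithm uses (3) and so satisfies (4). ∎

## 4. Search direction

In this section and the next, fix $K\ge1$ and $Q>1$. Let $n+\sqrt n\le q\le Qn$ and $N=\lfloor n/\Lambda\rfloor$. We choose the remaining quantities in this order:

1. $\Lambda\ge10^9+6$, sufficiently large in terms of $K$;
2. $\mu\le1/(250K)$, sufficiently small in terms of $Q$ and $\Lambda$;
3. $n$, sufficiently large in terms of all of these.

*All constants implied by $O(\cdot)$ in the proofs of these two sections are absolute.*

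Call $x\in F'_+$ *regular* if $N/2\le y\le2N$ and $h\le10^6$. Lemma 3.1 applies at every regular point, and there
$$
\Lambda/2\le(q-1)/y\le4Q\Lambda. \tag{11}
$$
From now on $j$ denotes an integer nearest to $y$, so that $u_j$ is the smallest of the $u_i$. Let $\tilde u$ be the second smallest, and put $\Gamma=\sum_i(\iota-i)/u_i$.

**Lemma 4.1.** At a regular point:

a) $\sum_{|i-j|\ge2}1/u_i\le2$ and $\sum_{|i-j|\ge2}(i-y)/u_i=O(1)$;

b) $\sum_ip_i(i-y)^2=O(1)$ and $|\iota-j|\le1+2u_j^2$;

c) $\Gamma=O(1/\tilde u)$.

**Proof.** We have $u_{j\pm k}\ge k(k-1)$, which gives the first part of (a). For the second part, write
$$
\frac{i-y}{u_i}=\frac1{i-y}+O(|i-y|^{-3}).
$$
The harmonic sums on the two sides of $y$ are each $\ln N+O(1)$ in absolute value, and have opposite signs.

Next, $p_i\le u_j^2/u_i^2$ and $u_j\le\tilde u\le10^6+1$. These give the first part of (b), and also
$$
|\iota-j|\le p_{j-1}+p_{j+1}+2u_j^2\sum_{k\ge2}\frac1{k(k-1)^2}\le\min\{1,2u_j/\tilde u\}+2u_j^2 .
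$$
This completes (b) and shows that $\iota-j=O(u_j/\tilde u)$. By (a), $G\le3/u_j+2=O(1/u_j)$. Hence, using (a) once more,
$$
\Gamma=(\iota-j)G+\sum_{i\ne j}\frac{j-i}{u_i}=O(1/\tilde u).\qquad∎
$$

Call an iterate $x=x^k$ of Todd's algorithm, with $a=a_k$, *trapped* if

- (T1) $|y-N|\le N/16$, and the $w_i$ have a common value $\sigma\in[\mu/4,5\mu/4]$;
- (T2) $G(x)\ge1/100$;
- (T3) $\lfloor y\rfloor\le a+3$.

For $h>0$ we have $G\le1/h+\pi/\sqrt h$. Thus (T2) implies $h\le10^6$, and trapped iterates are regular.

Consider a step from a trapped iterate, and let $\Delta$ denote the change in a quantity over this step. Holding $a$ fixed, define the affine function
$$
V:=h+(y-a)^2=u_0-2ay+a^2 .
$$
On $F'_+$, the function $(c-R\xi)^Tx$ differs from $V+\sum_iw_i$ by a constant.

In the optimality conditions for (3), with objective $\frac12\|X^{-1}d\|^2$, the multiplier of the potential constraint equals $\|X^{-1}d\|^2>0$. Hence there are $\theta>0$ and $\beta\ge0$ such that
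$$
\theta^{-1}X^{-2}\Delta x+\nabla\phi_1(x)+\beta(c-R\xi) \tag{12}
$$
is orthogonal to the null space of $A$. We take its inner product with three kinds of null vector. The first increases one $w_i$. The second increases all the $u_i$ equally. The third increases $y$ by $1$ and each $u_i$ by $2(\iota-i)$. We find that the $w_i$ remain equal, and that
$$
\Delta\sigma=\theta\sigma(1-\beta\sigma), \tag{13}
$$
$$
\nabla G(x)^T\Delta x=\theta(\beta-G), \tag{14}
$$
$$
\Big(\frac1{y^2}+4\sum_i\frac{(\iota-i)^2}{u_i^2}\Big)\Delta y=\theta\Big(2\Gamma-\frac{q-1}y+2\beta(a-\iota)\Big). \tag{15}
$$
For (15) we used $\Delta u_i=\Delta u_0-2i\Delta y$ and $\sum_i(\iota-i)/u_i^2=0$. Feasibility and complementarity give
$$
\Delta V+N\Delta\sigma\le0,\quad\text{with equality if }\beta>0. \tag{16}
$$

**Lemma 4.2.** At a trapped iterate:

a) $a\le\iota+\sigma$ and $y-a=O(1)$;

b) $|\Delta y|+|\Delta V|=O(\|X^{-1}\Delta x\|)$;

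c) $1/2\le\beta\sigma\le2$, so that equality holds in (16);

d) if $\Delta y>0$, then $\tilde u\le1/(8K)$.

**Proof.** By (6), (8) and Lemma 4.1(b), $a\le\iota+(N\sigma+O(1))/(2y)$. For large $n$ this is at most $\iota+\sigma$. Since $\iota-y=O(1)$, and $y-a<4$ by (T3), part (a) follows.

Let $\delta\le\|X^{-1}\Delta x\|$ be the norm of the $(y,u)$-part of $X^{-1}\Delta x$. Both $u_j$ and $u_{j+1}$ are $O(1)$, so their changes are $O(\delta)$. Therefore
$$
\Delta y=\tfrac12(\Delta u_j-\Delta u_{j+1})=O(\delta),\qquad \Delta V=\Delta u_j+2(j-a)\Delta y=O(\delta).
$$
This proves (b).

The $(y,u)$-part of $\Delta x$, extended by zeros, is also a null vector. Its inner product with (12) gives
$$
\frac{\delta^2}\theta=-\frac{q-1}y\Delta y+\sum_i\frac{\Delta u_i}{u_i}-\beta\Delta V=O\big((\sqrt N+\beta)\delta\big)
$$
for large $n$, by (11) and the Cauchy–Schwarz inequality. Hence $\Delta V=O(\theta(\sqrt N+\beta))$. Moreover $N|\Delta\sigma|\le|\Delta V|$ by (16), since $\Delta\sigma>0$ when $\beta=0$. Now (13) yields
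$$
|1-\beta\sigma|=O\Big(\frac1{\sigma\sqrt N}+\frac{\beta\sigma}{N\sigma^2}\Big).
$$
As $\sigma\ge\mu/4$, this is at most $(1+\beta\sigma)/3$ for large $n$, which proves (c).

Finally, suppose $\Delta y>0$. Then (15), (11), (a) and (c) give $2\Gamma>\Lambda/2-4$. By Lemma 4.1(c), $\tilde u=O(1/\Lambda)$. Choosing $\Lambda$ large in terms of $K$ gives (d). ∎

## 5. Slow convergence

By (14) and Lemma 4.2(c), a step can decrease $G$ only if it starts very near the boundary. We first show that a line search from such a point cannot go far into the interior.

**Lemma 5.1.** Suppose that a trapped iterate has $u_j\le1/8$ and that the step satisfies (S1). Then $-2<y-a<4$, $V<17$ and $\Delta V\le1/8$.

**Proof.** Lemmas 4.1(b) and 4.2(a) give $a\le y+\frac12+1+\frac1{32}+\sigma<y+2$. Together with (T3) and $h\le1/8$, this proves the first two assertions.

Suppose that $\Delta V>1/8$. Shorten the step so that $\Delta V=1/8$, and call its endpoint $x'$. There $V'<18$, so $-1/4<h'<18$ and $|y'-a|<5$. Thus $|\Delta y|<9$ and $x'$ is regular. By (16), $N\Delta\sigma=-1/8$. By (S1), $\nabla\phi_1(x')^T\Delta x\le0$. Hence
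$$
\frac1{8\sigma}\le\frac1{8\sigma'}\le\frac{q-1}{y'}|\Delta y|+\sum_i\frac{\Delta u_i}{u_i'} .
$$
Every term of the last sum is less than one, and
$$
\Delta u_i=\Delta h-(\Delta y)^2-2\Delta y\,(i-y').
$$
Apply Lemma 4.1(a) at $x'$ to all but the three central terms. It follows that the sum is at most an absolute constant. Therefore $1/(10\mu)\le36Q\Lambda+O(1)$, which is false when $\mu$ is chosen small enough. ∎

To state the main result, let
$$
\mathcal L_k:=\sum_{l<k}\min\{1,\ \|(X^l)^{-1}(x^{l+1}-x^l)\|\}.
$$
This is at most $k$, and at most the total scaled length of the first $k$ steps.

**Theorem 5.1.** For every $K\ge1$ and $Q>1$ there are positive constants $\Lambda,\mu,\gamma,C$ such that the following holds for all sufficiently large $n$. Apply Todd's algorithm to $\mathrm P(n,\lfloor n/\Lambda\rfloor)$ from a $\mu$-start, with any $q\in[n+\sqrt n,Qn]$ and any admissible steps. Whenever $\mathcal L_k\le\gamma n$, and in particular whenever $k\le\gamma n$,

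a) $\xi^Tx^k>\frac12\,\xi^Tx^0$, and

b) $\phi_1(x^0)-\phi_1(x^k)\le Cn$.

**Proof.** The initial point is trapped, by Lemma 3.2. We establish three facts about a step from a trapped iterate $x$ to the next iterate $x^+$.

*First, $G\ge1/100$ on the whole segment.* If $G(x)\le\beta$, then (14) and the convexity of $G$ show that $G$ is nondecreasing along the segment. Otherwise $G(x)>\beta\ge1/(2\sigma)\ge100K$. In that case (S2) gives $G\ge100$ on the segment. If instead (S1) holds, then $G\le3/u_j+2$ shows that $u_j\le1/8$. Lemma 5.1 then gives $h\le V<18$ on the segment, and hence $G\ge1/19$.

*Second, there is an absolute constant $C_1$ such that*
$$
|\Delta y|+N|\Delta\sigma|\le C_1\min\{1,\|X^{-1}\Delta x\|\}. \tag{17}
$$
By the first fact, $-1/4<h\le10^6$ on the segment. The value of $h=u_0-y^2$ at the midpoint exceeds the average of its values at the endpoints by $(\Delta y)^2/4$. Hence $\Delta y=O(1)$. Since $y-a=O(1)$, we also have $N|\Delta\sigma|=|\Delta V|=O(1)$. Lemma 4.2(b) supplies the other half of (17).

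*Third, $\lfloor y^+\rfloor\le a+3$.* This is clear if $\Delta y\le0$. Suppose $\Delta y>0$, and let $i=\lfloor y\rfloor$. By Lemma 4.2(d), both $u_i$ and $u_{i+1}$ are at most $1/(8K)$. Since $u_i-u_{i+1}=2(y-i)-1$ and $\tilde u\ge h+1/4$, we obtain
$$
|y-i-\tfrac12|\le\tfrac1{16},\qquad h\le-\tfrac18 .
$$
Under (S2), both $u_i^+$ and $u_{i+1}^+$ are at most $1/8$, so the same identity gives $\lfloor y^+\rfloor=i$. Under (S1), Lemma 5.1 and $h^+>-1/4$ give
$$
(y^+-a)^2\le(y-a)^2+\tfrac14 .
$$
If $y-a\ge1$, then $\Delta y\le1/8$, and again $\lfloor y^+\rfloor=i$. If $y-a<1$, then $|y-a|<2$ by Lemma 5.1, so $y^+-a<3$. This proves the third fact.

We now show by induction that $x^k$ is trapped as long as $C_1\mathcal L_k\le\mu N/4$. Summing (17) gives (T1), and the first fact gives (T2). So $x^k$ is regular, and $a_F(x^k)\ge y^k-2$ by Lemma 3.1. Equality in (16) means that the last step left the gap ratio unchanged. Thus (6) reads $a_k=\min\{a_{k-1},a_F(x^k)\}$, and the third fact gives (T3).

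Take $\gamma=\mu/(8C_1\Lambda)$. Then $x^k$ is trapped whenever $\mathcal L_k\le\gamma n$, and (a) follows from (T1). For (b), write
$$
\phi_1(x^0)-\phi_1(x^k)=(q-1)\ln\frac Ny+N\ln\frac\sigma{\sigma_0}+\sum_i\ln\frac{u_i}{u_i^0}.
$$
By (T1), the first two terms total at most $q+N$. Also $u_i\le17N^2$ and $\prod_iu_i^0\ge\mu\,(N!\,(3N)!)^2$. By Stirling's formula, the last sum is at most a constant times $N$. ∎

By part (b), the potential falls by at most a constant per iteration, on average, over the first $\lfloor\gamma n\rfloor$ iterations. The guaranteed decrease of $1/4$ in [8, Lemma 5.1] therefore has the right order, even under exact line search.

On these problems all ratios $x_j^k/x_j^0$ are polynomially bounded in $n$, because $c^Tx^k\le4N^2$ and $y<4N$. Thus [8, Theorem 5.1(b)] guarantees that Todd's steps halve the infeasibility within order $n\ln n$ iterations. Part (a) shows that at most the logarithm can be removed.

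## 6. Arbitrary directions and step sizes

We now discard the direction-finding subproblem and keep only (2) and (4). Each new iterate may be any point of $F'_+$ satisfying (4).

**Theorem 6.1.** Let $\gamma=10^{-13}$, let $n$ be sufficiently large, and let $N=\lfloor n^{2/3}/2\rfloor$. Suppose that $x^k\in F'_+$ and $z_k$ satisfy (2) and (4) for $\mathrm P(n,N)$, beginning at a $\mu$-start with $\mu\le\gamma$. Then $\xi^Tx^k>\frac12\xi^Tx^0$ for all $k\le\gamma N$. In particular, this holds for Todd's algorithm with any $q$ and any step sizes.

**Proof.** For a pair $(x,z)$ with $a=a(x,z)$, define
$$
H:=D+(y-a)^2=a^2-(4N^2-z).
$$
The two expressions agree by (5). Along the sequence, $H>h>-1/4$ by Lemma 3.2.

A step leaves $z$ fixed and lowers $a$ by some $\eta\ge0$ to a value $a'>0$. By the second expression, it changes $H$ by $-2a'\eta-\eta^2\le-\eta^2$.

A bound update leaves $x$ fixed. Suppose that it lowers $a$ by $\eta>0$ to $a'$, at a point where Lemma 3.1 applies. Then $a'\ge y-2$. By the first expression, $H$ changes by
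$$
2\eta(y-a')-\eta^2\le4\eta-\eta^2\le4 .
$$

We prove by induction on $k\le\gamma N$ that $x^k$ has $|y-N|<N/2$ and $h\le10^{-12}N$. Since $(r/N)^2\ge N$, these inequalities imply that Lemma 3.1 applies at $x^k$. They hold for $k=0$. For $k\ge1$, consider the pairs
$$
(x^0,z_1),\ (x^1,z_1),\ (x^1,z_2),\ \dots,\ (x^k,z_k).
$$
By Lemma 3.2, the first has $H$-value $H_0$ with $H_0+\frac14\le\mu(N+1)+5\le2\gamma N$. Let $E$ be the total decrease of $a$. There are fewer than $2k$ transitions, so the estimates above and the Cauchy–Schwarz inequality give, at the last pair,
$$
H\le H_0+4k,\qquad -\tfrac14<H\le H_0+4E-\frac{E^2}{2k}.
$$
The first inequality yields $h\le6\gamma N$ and $|y-a|\le\sqrt{H+1/4}\le\sqrt N$. The second yields
$$
E\le8k+\sqrt{2k(H_0+1/4)}\le10\gamma N.
$$
Hence $|y-N|\le2+10\gamma N+\sqrt N<N/2$, which completes the induction. ∎

The same proof applies to any nondecreasing bounds with $z_0=3N^2$ and $z_{k+1}\le\max\{z_k,z_F(x^k)\}$, since then $a_0\le N+1$ holds automatically.

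For Anstreicher's bounds, a much simpler example gives more. His rule, as described in [8, section 4], either leaves $z$ unchanged or raises it to a value at which (3) has optimal value one. Consider, for $n\ge3$,
$$
\min\{u:\ t_1=\dots=t_{n-2}=1,\ \ \xi^Tx:=y=0,\ \ (y,u,t)\ge0\}. \tag{18}
$$

**Proposition 6.1.** Start (18) from $x^0=e$ and a finite $z_0\le-q$, where $q\ge n+\sqrt n$. Let $0<\epsilon<1$. Every sequence in $F'_+$ that satisfies (4) and uses Anstreicher's bounds needs at least $\frac12(q-4)\ln(1/\epsilon)$ iterations to reach $\xi^Tx\le\epsilon$. Todd's algorithm can do so in one iteration, with a step satisfying (S1).

**Proof.** Suppose that the bound is updated at $x$. The solution $d$ of (3) then has scaled norm one, so the multiplier of the potential constraint is one. The optimality conditions give
$$
\big(q-1-\beta(u-z)\big)^2+(\beta u-1)^2=1
$$
for some $\beta\ge0$. Hence $\beta u\le2$ and $\beta(u-z)\ge q-2$. It follows that
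$$
0<\frac u{u-z}\le\frac2{q-2}<1 . \tag{19}
$$
These inequalities also hold at $(x^0,z_0)$. Thus all the bounds are negative. Define
$$
Y:=\frac{-z}{R(x,z)}=y\Big(1-\frac u{u-z}\Big)<y .
$$
By (4), a step cannot decrease $Y$. By (19), an update leaves $Y$ at least $(1-2/(q-2))y$, and so at least $1-2/(q-2)$ times its previous value. At $(x^0,z_1)$ we have $Y\ge1-2/(q-2)$. Therefore
$$
\xi^Tx^k\ge\Big(1-\frac2{q-2}\Big)^k\ge\exp\Big(-\frac{2k}{q-4}\Big).
$$

On the other hand, $s=c$ satisfies (1) with $\kappa=0$, so Fraley's first bound is the optimal value $0$. Now $R>0$. In this case Todd's direction is the shortest null vector with $c^Td\le0$ along which both $\phi_1$ and the phase-II potential $q\ln u-\sum_j\ln x_j$ have derivative at most $-1$. Its $(y,u)$-part is $-(1,1)/(q-2)$. This direction leads straight to the optimal solution, and both potentials decrease to $-\infty$ along it. ∎

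So Fraley's bounds can be far more effective than Anstreicher's, as Todd hoped, although under admissible steps they do not remove the factor $n$ from the worst case. Two questions remain. Theorem 5.1 concerns the first bit, and we do not know whether Todd's algorithm can need $\Omega(n\ln(1/\epsilon))$ iterations for every $\epsilon$. Nor do we know whether the exponent $2/3$ in Theorem 6.1 can be raised.
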